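# An Ergodic Theorem for Multistage Stochastic Programs with Perturbed States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic theorem of Korf and Wets concerns a decision that stays fixed along a stationary record. We let decisions change from stage to stage, subject to arbitrary closed constraints on a compact state space. The information is stationary and ergodic, the stage costs are lsc (lower semicontinuous) with a summable bound, and the criterion is a nondecreasing Lipschitz function of several average costs. No convexity, controllability or complete recourse is assumed. We prove that the optimal values epi-converge almost surely, as functions of the initial state and of a budget for the total perturbation of the states. The limit is a program over successions of stationary regimes. The perturbations cannot be omitted in general, even for linear programs with iid data. They can be omitted when the constraints are nonempty and nonexpansive and the costs are continuous.

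## 1 Introduction

In a multistage stochastic program, each decision restricts those that follow. We consider the model

$$
\text{(1)}\qquad
\begin{aligned}
\min\quad & E\{\Phi(G_0,\dots,G_m)\}\\
\text{so that}\quad & G_i=\frac1\nu\sum_{k=1}^{\nu}a_i(k/\nu)\,f_i(\xi_k,x_{k-1},x_k),\\
& x_k\in S(\xi_k,x_{k-1}),\quad k=1,\dots,\nu .
\end{aligned}
$$

Here $\xi_0=\xi$ and $x_0=x$ are given, and the decisions $x_k$ are nonanticipative. The following assumptions hold throughout.

- $(\xi_k)$ is a Markov chain on a standard Borel space $\Xi$, with kernel $K$ and an ergodic invariant probability $P$.
- The states lie in a compact metric space $(X,d)$.
- The graph of $S$ is Borel, and the graph of each $S(\xi,\cdot)$ is closed. The sets $S(\xi,x)$ may be empty, so induced constraints are allowed.
- Each $f_i$ is Borel and lsc in its last two arguments, and $|f_i(\xi,\cdot,\cdot)|\le\beta(\xi)$ with $\beta$ summable.
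- The weights $a_i:[0,1]\to[0,1]$ are Lipschitz.
- $\Phi:\mathbb R^{m+1}\to\mathbb R$ is Lipschitz and nondecreasing in each variable. We call such a function a *criterion*.

The variable $\xi_k$ stands for everything known at stage $k$. Any stationary ergodic data process fits the model if $\xi_k$ is taken to be its history. At the other extreme, $K(\xi,\cdot)$ may be the unit mass at $\varphi(\xi)$ for an ergodic transformation $\varphi$. Then (1) is a deterministic program solved along a sample, and we speak of a *record*.

Korf and Wets [1] treat a record with $S(\xi,x)=\{x\}$, and show that the sampled programs epi-converge to the expectation functional. Their motivating applications are lakes and reservoirs, where a stock is carried from one period to the next. We ask what (1) converges to when this coupling is kept.

There are two difficulties. First, the optimal values of (1) need not epi-converge as functions of $x$; see Example 3.2.

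Second, a limit that exists need not be a stationary program. Let $X=\{0,1,2\}$, let every move from $0$ be allowed, and let $1$ and $2$ be absorbing. The frequency vectors attainable from $0$ fill out, in the limit, two sides of a triangle. The long-run frequencies of an infinite path give only the vertices, and linear criteria cannot tell the two sides from the whole triangle. A reliability constraint, which bounds a frequency, is sensitive to both differences.

To overcome the first difficulty, we allow the small perturbation inherent in epi-convergence to be spent at any stage. For the second, we use successions of stationary regimes. The feasible successions turn out to be described by countably many scalar inequalities that do not involve the costs.

## 2 Ergodic Theorem

We use the maximum norm on $\mathbb R^{m+1}$ and the convention $\inf\emptyset=\infty$.

**Definition 2.1 (plans).** A *plan* of horizon $\nu$ from $(\xi,x)$ consists of random sequences $\xi_k,x_k,z_k$, adapted to some filtration $(\mathcal F_k)$, such that

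- $\xi_0=\xi$ and $x_0=x$;
- the law of $\xi_{k+1}$ given $\mathcal F_k$ is $K(\xi_k,\cdot)$;
- $x_k\in S(\xi_k,z_{k-1})$ a.s. for $1\le k\le\nu$.

Its *outcome* $G$ and its *displacement* $\Delta$ are

$$
G_i=\frac1\nu\sum_{k=1}^{\nu}a_i(k/\nu)f_i(\xi_k,z_{k-1},x_k),\qquad
\Delta=E\sum_{k=0}^{\nu-1}d(x_k,z_k).
$$

The plan is *exact* if $\Delta=0$.

Thus the state may be moved from $x_k$ to $z_k$ before the next observation. Define

$$
v^\nu(\xi,x,\rho):=\inf\{E\Phi(G)\mid \text{plans of horizon }\nu\text{ from }(\xi,x)\text{ with }\Delta\le\rho\}.
$$

The budget $\rho$ covers the whole horizon, however long, and $\rho=0$ gives (1). Plans can be mixed by an initial lottery, so $v^\nu$ is convex and nonincreasing in $\rho$. The triangle inequality gives

$$
\text{(2)}\qquad v^\nu(\xi,x,\rho+d(x,x'))\le v^\nu(\xi,x',\rho).
$$

**Definition 2.2 (regimes).** A *regime* is a probability law $\mu$ of a pair $((\xi,x),(\xi',y))$ in $(\Xi\times X)^2$ such that

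(i) both members of the pair have the same law $\lambda$, whose marginal on $\Xi$ is $P$;

(ii) the law of $\xi'$ given $(\xi,x)$ is $K(\xi,\cdot)$, and $y\in S(\xi',x)$ a.s.;

(iii) the stationary Markov chain whose consecutive pairs have law $\mu$ is ergodic.

We write $\mu(f)=\int f(\xi',x,y)\,d\mu$ for $f=(f_0,\dots,f_m)$, and $\mu(w)=\int w\,d\lambda$ for a function $w$ on $\Xi\times X$.

**Definition 2.3 (potentials).** A *potential* is a bounded Borel function $w$ on $\Xi\times X$, 1-Lipschitz in $x$, such that for $P$-almost every $\xi$,

$$
\text{(3)}\qquad w(\xi,x)\le\int K(\xi,d\xi')\inf_{y\in S(\xi',x)}w(\xi',y)\quad\text{for all }x .
$$

Fix a countable set $\mathcal W_0$ of potentials that contains $0$ and is dense among the potentials for $\|w\|=\int\max_x|w(\xi,x)|\,dP$. Such a set exists because $L^1(P;C(X))$ is separable.

**Definition 2.4 (schedules).** A *schedule* is a finite sequence $\mu^1,\dots,\mu^J$ of random regimes, each used for a fraction $1/J$ of the horizon. Its *outcome* $\Gamma$ is

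$$
\Gamma_i=\sum_{j=1}^J\alpha_{ij}\,\mu^j(f_i),\qquad \alpha_{ij}=\int_{(j-1)/J}^{j/J}a_i(t)\,dt .
$$

Put $\mu^0(w):=w(\xi,x)$. The *defect* of the schedule at $(\xi,x)$ is $\delta=\sum_{j=0}^{J-1}E\delta_j$, where

$$
\delta_j=\sup_{w\in\mathcal W_0}\Big(\mu^j(w)-E\{\mu^{j+1}(w)\mid\mu^1,\dots,\mu^j\}\Big).
$$

The defect is zero exactly when $w(\xi,x),\mu^1(w),\dots,\mu^J(w)$ is a submartingale for every $w\in\mathcal W_0$. The limit program is

$$
v(\xi,x,\rho):=\inf\{E\Phi(\Gamma)\mid\text{schedules with defect at most }\rho\text{ at }(\xi,x)\}.
$$

Let $\rho_0(\xi,x)$ be the infimum of the defects of all schedules.

**Theorem 2.5 (Ergodic Theorem).** *Under the assumptions of Sect. 1, for $P$-almost every $\xi$ the following hold for every criterion $\Phi$.*

(a) $v^\nu(\xi,\cdot,\cdot)\xrightarrow{e}v(\xi,\cdot,\cdot)$ *on* $X\times[0,\infty)$.

(b) $v^\nu(\xi,x,\rho)\to v(\xi,x,\rho)$ *for every $x$ and every $\rho\ne\rho_0(\xi,x)$. If exact plans from $(\xi,x)$ exist for all horizons, then $\rho_0(\xi,x)=0$.*

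*If the $f_i(\xi,\cdot,\cdot)$ are continuous, the same holds for every Lipschitz $\Phi$, monotone or not.*

The limit can depend on $\xi$, because early events may close off options for good. It can also depend on the metric $d$. No rate of convergence is asserted.

To see the relation with [1], take a record, $S(\xi,x)=\{x\}$, one cost $f$ of weight $1$, and $\Phi(s)=s$. The regimes are the fixed decisions, and the potentials are the 1-Lipschitz functions of $x$. Hence $v(\xi,x,0)=Ef(x)$. Applied on closed balls to the truncations $\min(f,M)$, the theorem gives the lower epi-limit inequality of [1] in the present Borel setting. The upper one is Birkhoff's theorem on a countable set. The extensions in [2,3] also keep the decision fixed.

The closest dynamic results concern one expected average cost. Convex stationary models are treated in [4]. For time-homogeneous nonexpansive problems, Renault [5] proved that the limit value exists, Renault and Venel [6] characterized it, and Venel and Ziliotto [7] showed that it can be secured pathwise. Without such regularity, linear programming gives upper and lower bounds [8,9]. Products of stationary max-plus matrices, which correspond to a record and a finite $X$, are studied in [10,11]. Limit sets of occupation measures that do not depend on the initial state appear in [12].

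Two ideas used here are borrowed. The pairing of invariant measures with functions satisfying (3) comes from [6,7]. Chains with small total jump, and their duality with Lipschitz Lyapunov functions, come from topological dynamics [13,14]. The contribution of Theorem 2.5 is the existence and description of a limit for the whole program, with nonlinear criteria, arbitrary closed constraints and arbitrary stationary ergodic information.

Recall that $q^\nu\xrightarrow{e}q$ at $u$ if $\liminf q^\nu(u^\nu)\ge q(u)$ for every sequence $u^\nu\to u$, and $\limsup q^\nu(u^\nu)\le q(u)$ for some such sequence. On a compact space, epi-convergence implies that the infima converge and that cluster points of asymptotically optimal solutions are optimal [15]. By (2), the lower and upper epi-limits of $v^\nu$ at $(x,\rho)$ are

$$
\text{(4)}\qquad \sup_{\rho'>\rho}\liminf_\nu v^\nu(\xi,x,\rho'),\qquad \sup_{\rho'>\rho}\limsup_\nu v^\nu(\xi,x,\rho').
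$$

**Lemma 2.6.** *Let $q^\nu(x,\rho)$ be nonincreasing in $\rho$ and epi-converge at each point $(x,0)$ to $q(x)$. Then $q^\nu(\cdot,\rho^\nu)\xrightarrow{e}q$ for some $\rho^\nu\to0$.*

**Proof.** The lower inequality holds for every null sequence. Let $R$ be the projection on $X$ of a countable dense subset of $\operatorname{epi}q$. For each $x\in R$, take a sequence $(x^\nu,\rho_x^\nu)\to(x,0)$ that realizes the upper inequality. Choose a null sequence $\rho^\nu$ that eventually dominates each $\rho^\nu_x$. The upper epi-limit of $q^\nu(\cdot,\rho^\nu)$ is lsc and at most $q$ on $R$. It is therefore at most $q$ everywhere, as in [1, Lemma 2.5]. □

## 3 Multistage Programs with Recourse

Suppose the initial state is a first-stage decision, with a continuous cost $q_1(x)$. Theorem 2.5 and Lemma 2.6 give the following consistency statement.

**Corollary 3.1.** *For almost every $\xi$ and each criterion, there are $\rho^\nu\to0$ such that*

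$$
q_1+v^\nu(\xi,\cdot,\rho^\nu)\xrightarrow{e}q_1+v(\xi,\cdot,0).
$$

*The optimal values converge, and cluster points of asymptotically optimal first-stage decisions solve the limit program.*

One cannot always take $\rho^\nu=0$.

**Example 3.2.** Consider a record of iid variables $u_k$, uniform on $[0,1]$. The state is $(c,b)\in[0,1]^2$. Minimize $\nu^{-1}\sum_k(1-b_k)$ under the linear constraints

$$
c_k=c_{k-1}\le u_k,\qquad b_k\le b_{k-1}+c_k .
$$

Let $m_\nu=\min_{k\le\nu}u_k$. The least exact value over the initial states in $[0,\varepsilon]^2$ is

$$
\frac1\nu\sum_{k=1}^\nu\big(1-\varepsilon-k\min(\varepsilon,m_\nu)\big)^+ .
$$

The variables $\nu m_\nu$ converge in law to an exponential variable. By the Hewitt–Savage zero–one law, their lower limit is $0$ and their upper limit is $\infty$, almost surely. At the origin, the exact values therefore have lower epi-limit $0$ and upper epi-limit $1$.

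It follows that $v(\xi,0,0)=0$, whereas $v^\nu(\xi,0,0)=1$ for all $\nu$. So the exception in Theorem 2.5(b) does occur.

The displacements can be removed when the dynamics do not amplify them.

**Theorem 3.3.** *Suppose that the $f_i(\xi,\cdot,\cdot)$ are continuous, and that each $S(\xi,\cdot)$ has nonempty values and is 1-Lipschitz for the Hausdorff distance. Then, for almost every $\xi$,*

$$
v^\nu(\xi,x,0)\to v(\xi,x,0)\quad\text{for all }x\text{ and all Lipschitz }\Phi .
$$

**Proof.** The lower bound is contained in Theorem 2.5(a).

Given a plan with $\Delta\le\rho$, put $\hat x_0=x$, and let $\hat x_k$ be a Borel choice of a point of $S(\xi_k,\hat x_{k-1})$ nearest to $x_k$. This defines an exact plan. Let $D=\sum_{k<\nu}d(x_k,z_k)$. By induction,

$$
d(\hat x_k,x_k)\le d(\hat x_{k-1},z_{k-1})\le\sum_{l<k}d(x_l,z_l)\le D .
$$

Let $\omega_\varepsilon(\xi)\le2\beta(\xi)$ be the supremum of the changes in $f(\xi,\cdot,\cdot)$ when each argument moves by less than $\varepsilon$. Put $\beta_M=\beta1_{\{\beta>M\}}$. The costs of the two plans at stage $k$ differ by at most

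$$
\omega_\varepsilon(\xi_k)+2\beta_M(\xi_k)+2M1_{\{D\ge\varepsilon\}} .
$$

Let $\ell$ be a Lipschitz constant of $\Phi$. For $\rho>0$, Theorem 2.5(a) and Hopf's theorem, recalled in (5) below, give

$$
\limsup_\nu v^\nu(\xi,x,0)\le v(\xi,x,0)+\ell\Big(\int(\omega_\varepsilon+2\beta_M)\,dP+2M\rho/\varepsilon\Big).
$$

Let $\rho\to0$, and then let $\varepsilon\to0$ and $M\to\infty$ along sequences. □

The next example shows why schedules must be random.

**Example 3.4.** Let the $\xi_k$ be fair signs, revealed one at a time. The state is a stock $p\in[0,1]$ together with a stake $0\le b\le\min(p,1-p)$. The next stock is $p+\xi' b$, and the next stake is chosen freely.

In a regime the stock is a bounded stationary martingale, so $b=0$ and $p$ is constant. Applying (3) with $b=0$ shows that $w(\xi,p,0)=\min_bw(\xi,p,b)$, and that this value does not depend on $\xi$. Applying (3) with $b>0$ shows that it is convex in $p$. Moreover, $p$ and $-p$ are potentials for the maximum metric. The schedules of zero defect at $(p,0)$ are therefore exactly the finite $[0,1]$-valued martingales with mean $p$.

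## 4 Multistage Programs with Chance Constraints

Probabilistic constraints on the average costs are conditions on the law of $G$. Let $\mathcal L^\nu(\xi,x,\rho)$ be the set of laws of $G$ over plans with $\Delta\le\rho$. Let $\mathcal L(\xi,x,\rho)$ be the set of laws of $\Gamma$ over schedules with $\delta\le\rho$.

**Theorem 4.1.** *Suppose the $f_i$ are bounded and continuous in their last two arguments. For almost every $\xi$, every $x$ and every $\rho>\rho_0(\xi,x)$, the Hausdorff distance between $\mathcal L^\nu(\xi,x,\rho)$ and $\mathcal L(\xi,x,\rho)$, in the 1-Wasserstein metric, tends to zero. Under the assumptions of Theorem 3.3, this also holds for $\rho=0$.*

**Proof.** All these laws are carried by one cube, and both sets are nonempty for large $\nu$.

Both sets are convex. For schedules, repeating every regime the same number of times changes neither the outcome nor the defect, so two schedules may be given the same length. By Jensen's inequality, the defect of their mixture is at most the mixture of their defects.

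By Kantorovich duality and the minimax theorem, the Hausdorff distance is the supremum of $|v^\nu-v|$ over the 1-Lipschitz $\Phi$ that vanish at $0$. On the cube these functions form a compact set for the uniform norm, and both values are 1-Lipschitz in $\Phi$. Convergence for each $\Phi$ therefore suffices. It is given by Theorems 2.5(b) and 3.3. □

For the rest of this section we consider a record. A *chain* at $(\xi,x)$ is a nonrandom schedule such that

$$
w(\xi,x)\le\mu^1(w)\le\dots\le\mu^J(w)\quad\text{for all }w\in\mathcal W_0 .
$$

Let $C(\xi,x)$ be the closure of the set of outcomes of chains. It is compact, and it may be empty or nonconvex.

**Lemma 4.2.** *For a record and almost every $\xi$, every schedule of zero defect at $(\xi,x)$ is almost surely a chain. Hence $v(\xi,x,0)=\inf_{C(\xi,x)}\Phi$.*

**Proof.** Here (3) says that $w$ does not decrease along feasible transitions. Thus $\min(w,c)$ is a potential for every constant $c$. By stationarity and ergodicity, $w$ is a.s. constant in each regime, so $\mu(\min(w,c))=\min(\mu(w),c)$.

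By Lemma 6.2 below, $\min(\mu^j(w),c)$ is a submartingale for all $w\in\mathcal W_0$ and all rational $c$, provided $\xi$ lies outside a fixed null set. Once it reaches its upper bound $c$, it stays there. Hence $\mu^j(w)$ is a.s. nondecreasing in $j$. □

Fix levels $r_1,\dots,r_m$, and define

$$
\begin{aligned}
p^\nu(\xi,x,\varepsilon)&=\inf\{G_0\mid\text{nonrandom plans with }\Delta\le\varepsilon,\ G_i\le r_i+\varepsilon,\ i\ge1\},\\
p(\xi,x)&=\inf\{s_0\mid s\in C(\xi,x),\ s_i\le r_i,\ i\ge1\}.
\end{aligned}
$$

To require that an lsc inequality $g(\xi_k,z_{k-1},x_k)\le0$ hold in a fraction $\alpha$ of the periods, take $f_i=1_{\{g>0\}}$, $a_i=1$ and $r_i=1-\alpha$. The next theorem is a dynamic counterpart of [1, Theorem 4.2].

**Theorem 4.3.** *For a record and almost every $\xi$, there are $\varepsilon^\nu\to0$ such that*

$$
p^\nu(\xi,\cdot,\varepsilon^\nu)\xrightarrow{e}p(\xi,\cdot).
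$$

*Under the assumptions of Theorem 3.3, the set of outcomes of exact nonrandom plans converges to $C(\xi,x)$ in Hausdorff distance, for every $x$.*

**Proof.** Put $\Phi_c(s)=(s_0-c)^++\sum_{i\ge1}(s_i-r_i)^+$. By Lemma 4.2, $p(\xi,x)\le c$ if and only if $v(\xi,x,0)=0$ for the criterion $\Phi_c$. The functions $p^\nu$ satisfy (2), so their epi-limits are given by (4).

Suppose their lower epi-limit at $(x,0)$ is less than $c$. Then, along a subsequence, there are plans with $\Delta\to0$ and $\Phi_c(G)\to0$. Theorem 2.5 gives $p(\xi,x)\le c$.

Conversely, suppose $p(\xi,x)\le c$ and let $\varepsilon>0$. For all large $\nu$, Theorem 2.5 provides a plan with $E\Phi_c(G)+\Delta<\varepsilon$. Since the $\xi_k$ are nonrandom, some realization of this plan is a nonrandom plan satisfying the same inequality. Thus $p^\nu(\xi,x,\varepsilon)\le c+\varepsilon$. Lemma 2.6 now gives the first assertion.

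For the second, apply Theorem 3.3 to $\Phi(s)=|s-s^*|$ for each $s^*$. The distance functions of the outcome sets converge to that of $C(\xi,x)$. The sets are uniformly bounded by Birkhoff's theorem, so they converge in Hausdorff distance. □

As an illustration, take a reservoir with a fixed capacity $c\le1$, a level $b\in[0,c]$, and an inflow $u\ge0$ that is not a.s. zero. The next level is any point of $[0,\min(c,b+u)]$. The empty and full states can each be maintained forever, and each leads to the other. Every level can be reached from the full state and leads to the empty one. The potentials are thus the 1-Lipschitz functions of $c$. With $a_i=1$, the set $C(\xi,x)$ is the closed convex hull of the vectors $\mu(f)$ over the regimes of capacity $c$, and it does not depend on the sample.

## 5 Probabilistic Framework

We use the following standard facts.

*Measurable minima* [16]. Let $h(\theta,y)$ be Borel and lsc in $y$, where $\theta$ ranges over a standard Borel space and $y$ over a compact metric space. Then $\min_yh(\theta,y)$ is Borel and has a Borel minimizer.

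*Hopf's ergodic theorem* [17]. If $h$ is summable, then for almost every $\xi$,

$$
\text{(5)}\qquad \frac1\nu\sum_{k=1}^\nu K^kh(\xi)\to\int h\,dP .
$$

Also, by invariance, the chain started at almost any $\xi$ stays a.s. in a given set of full $P$-measure.

*Ergodic decomposition* [18]. The conditional law of a stationary sequence in a Polish space, given its invariant $\sigma$-field, is a.s. stationary and ergodic. Time averages of a bounded Borel function converge a.s. to its integral under that law.

*Ergodicity of Markov chains* [18]. A stationary Markov chain $(\zeta_k)$ is ergodic if and only if every Borel set $A$ with $1_A(\zeta_0)=1_A(\zeta_1)$ a.s. has probability $0$ or $1$.

**Lemma 5.1.** *Let $F$ be a Borel function of a parameter $\theta$, which includes $(\xi_0,x_0)$, of $\xi_1,\dots,\xi_n$, and of the decisions $z_0,x_1,z_1,\dots,x_n$. Suppose $F$ is bounded below and lsc in the decisions. Then the infimum of $EF$ over plans of horizon $n$ is Borel in $\theta$. Where it is finite, it is attained by decisions that are Borel functions of $\theta$ and the observations so far.*

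**Proof.** Set $F=\infty$ when a constraint fails. Working backward in time, minimize over each decision and integrate each observation with $K$. Both operations preserve measurability and the lower bound. They preserve lower semicontinuity in the earlier decisions, by compactness and by Fatou's lemma. Successive conditioning shows that no plan does better than the resulting value, and the Borel minimizers attain it. □

**Lemma 5.2.** *Suppose the $f_i$ are bounded. Then $\Xi$ has a Polish topology, generating its $\sigma$-field, with the following properties. Jointly in all variables, each $w\in\mathcal W_0$ is continuous, each $f_i$ is lsc, and the graph of $S$ is closed. Moreover, $K$ maps bounded continuous functions to continuous functions.*

**Proof.** Countably many Borel maps into separable metric spaces can be made continuous by refining a Polish topology, without changing its Borel sets. Countably many such refinements generate another one [19, Sect. 13].

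Apply this to the maps $\xi\mapsto w(\xi,\cdot)\in C(X)$. Apply it also to the $r$-Lipschitz envelopes in $(x,y)$, for $r\in\mathbb N$, of the $f_i$ and of $1-1_{\operatorname{gph}S}$. These envelopes are Borel maps into $C(X^2)$, and their suprema over $r$ are the original functions. We obtain a topology $\tau_1$ with the first three properties.

Choose $\tau_{r+1}\supset\tau_r$ so that $\xi\mapsto K(\xi,\cdot)$ is continuous for weak convergence on $(\Xi,\tau_r)$. Let $\tau$ be generated by all the $\tau_r$. Every $\tau$-open set $O$ is an increasing union of $\tau_r$-open sets, so $K(\cdot,O)$ is $\tau$-lsc. The portmanteau theorem gives the last property. □

**Reduction to bounded costs.** Clip the $f_i$ to $[-M,M]$, and let $\ell$ be a Lipschitz constant of $\Phi$. Clipping does not affect feasibility. It changes $v^\nu$ by at most $\ell\nu^{-1}\sum_{k\le\nu}K^k\beta_M(\xi)$. It changes $v$ by at most $\ell\int\beta_M\,dP$, because every regime has marginal $P$. By (5), it suffices to prove Theorem 2.5(a) for each integer $M$.

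From now on $|f_i|\le M$, so all outcomes lie in $B=[-M,M]^{m+1}$. The letter $\kappa$ denotes constants that depend only on $M$, $m$ and the Lipschitz constants of $\Phi$ and the $a_i$.

Cut the stages into $J$ consecutive blocks of length $\nu/J+O(1)$, and let $\bar f^j$ be the average cost vector on block $j$. For fixed $J$, uniformly over plans,

$$
\text{(6)}\qquad \Big|G_i-\sum_{j=1}^J\alpha_{ij}\bar f_i^j\Big|\le\kappa/J+o(1)\quad\text{as }\nu\to\infty .
$$

## 6 Scalarization of the Dynamics

In [1], a random lsc function is encoded by countably many scalar random variables. The potentials play a similar part for the constraints. Write $\zeta_k=(\xi_k,x_k)$.

**Lemma 6.1.** *For almost every $\xi$, every plan from $(\xi,x)$ satisfies*

$$
E\{w(\zeta_k)-w(\zeta_l)\mid\mathcal F_k\}\le E\Big\{\sum_{k\le h<l}d(x_h,z_h)\,\Big|\,\mathcal F_k\Big\}
$$

*for all $w\in\mathcal W_0$ and $0\le k\le l\le\nu$.*

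**Proof.** For almost every $\xi$, the chain stays in the set where (3) holds for all $w\in\mathcal W_0$. Since $z_k$ is $\mathcal F_k$-measurable,

$$
w(\zeta_k)-d(x_k,z_k)\le w(\xi_k,z_k)\le E\{w(\zeta_{k+1})\mid\mathcal F_k\}.
$$

Sum these inequalities after conditioning. □

**Lemma 6.2.** *Let $w$ be any potential. Every schedule satisfies*

$$
\mu^j(w)-E\{\mu^{j+1}(w)\mid\mu^1,\dots,\mu^j\}\le\delta_j\quad\text{a.s.}
$$

*for $1\le j<J$. The same holds for $j=0$ and all $x$, if $\xi$ lies outside a null set that depends only on $w$.*

**Proof.** Choose $w_r\in\mathcal W_0$ with $\sum_r\|w_r-w\|<\infty$. Every regime satisfies $|\mu(w_r)-\mu(w)|\le\|w_r-w\|$. Outside a null set, $w_r(\xi,\cdot)\to w(\xi,\cdot)$ uniformly. Pass to the limit in the inequality for $w_r$. □

In particular, another choice of $\mathcal W_0$ gives the same defects for almost every $\xi$. We now extract a schedule from a sequence of long plans, by observing each plan from $J$ random stages onward.

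**Proposition 6.3.** *For almost every $\xi$, the following holds for all $x$, $\Phi$ and $J$. Suppose a sequence of plans from $(\xi,x)$ has horizons tending to infinity, $\limsup\Delta\le\rho$ and $E\Phi(G)\to c$. Then some schedule of length $J$ satisfies*

$$
\delta\le\rho,\qquad E\Phi(\Gamma)\le c+\kappa/\sqrt J .
$$

**Proof.** Use the topology of Lemma 5.2. Take $\xi$ such that Lemma 6.1 holds and $n^{-1}\sum_{k<n}K^k(\xi,\cdot)\to P$ weakly. The latter is true for almost every $\xi$, by (5) applied to a countable convergence-determining family.

*Step 1: local limits.* Extend each plan beyond its horizon $\nu$ by continuing the chain and setting $x_k=z_k=x_\nu$ for $k\ge\nu$. The extension need not be feasible. Let $T_j$ be uniform on the integers in $[(j-1)\nu/J,\,j\nu/J)$. Take $T_1,\dots,T_J$ independent of each other and of the plan, and consider the $J$ sequences

$$
(\xi_{T_j+t},\,x_{T_j+t},\,z_{T_j+t})_{t\ge0}.
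$$

Taking differences of Cesàro sums shows that the law of $\xi_{T_j+t}$ tends to $P$. The sequences are therefore jointly tight. Along a subsequence, they converge jointly in law to sequences $(\xi^j_t,x^j_t,z^j_t)_{t\ge0}$. Put $\zeta^j_t=(\xi^j_t,x^j_t)$. Each limit sequence has four properties.

- It is stationary, because the total variation distance between the laws of $T_j$ and $T_j+1$ tends to zero.
- It satisfies $z^j_t=x^j_t$, because $E\,d(x_{T_j+t},z_{T_j+t})=O(1/\nu)$.
- It satisfies $x^j_{t+1}\in S(\xi^j_{t+1},x^j_t)$, because the graph of $S$ is closed and $T_j+t<\nu$ with probability tending to one.
- Given $\zeta^j_0,\dots,\zeta^j_t$, the law of $\xi^j_{t+1}$ is $K(\xi^j_t,\cdot)$. Indeed, for bounded continuous $H$ and $h$, the identity $E\{H(\zeta^j_0,\dots,\zeta^j_t)(h(\xi^j_{t+1})-Kh(\xi^j_t))\}=0$ is inherited from the plans, since $Kh$ is continuous.

*Step 2: regimes.* Let $\mu^j$ be the conditional law of $(\zeta_0^j,\zeta_1^j)$ given the invariant $\sigma$-field of $\zeta^j$. We check that $\mu^j$ is a.s. a regime.

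Its two marginals agree. The sequence $\xi^j$ is the stationary ergodic chain with kernel $K$ and marginal $P$, which gives (i).

Feasibility follows from Step 1. For bounded Borel $H$ and $h$, the terms $H(\zeta^j_t)(h(\xi^j_{t+1})-Kh(\xi^j_t))$ are bounded martingale differences, so their time averages tend to zero a.s. Countably many choices of $H$ and $h$ give (ii).

Finally, $\mu^j$ is the pair law of an ergodic sequence. If $1_A$ takes the same value at both members of the pair a.s., it defines an invariant function of that sequence, and so it is a.s. constant. This gives (iii).

*Step 3: the defect.* Fix $w_1=0,w_2,\dots,w_N\in\mathcal W_0$. For $0\le j<J$, let $H^j=(H^j_1,\dots,H^j_N)$ be a probability vector that is a function of $\zeta^1,\dots,\zeta^j$, with $H^0$ constant. We claim that

$$
\text{(7)}\qquad \sum_{j=0}^{J-1}E\sum_{l=1}^NH^j_l\big(\mu^j(w_l)-\mu^{j+1}(w_l)\big)\le\rho .
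$$

Suppose first that the $H^j$ are continuous and depend only on the terms of index at most $q$. Fix $t\ge q$. In the original plan put $\tau_0=0$ and $\tau_j=T_j+t$, and evaluate $H^j$ on the sampled sequences. Given $T_1,\dots,T_J$, this vector is $\mathcal F_{\tau_j}$-measurable. The intervals $[\tau_j,\tau_{j+1})$ are disjoint, and $\tau_J\le\nu$ with probability tending to one. Lemma 6.1 therefore gives

$$
\sum_{j=0}^{J-1}E\sum_lH_l^j\big(w_l(\zeta_{\tau_j})-w_l(\zeta_{\tau_{j+1}})\big)\le\Delta+o(1).
$$

Pass to the limit in law, and then take Cesàro averages in $t$. This proves (7) for these $H^j$. They are dense in $L^1$ among all measurable choices, as one sees by approximating and then projecting onto the simplex. Hence (7) holds in general.

Now let $H^j$ select the first index $l$ that maximizes $\mu^j(w_l)-E\{\mu^{j+1}(w_l)\mid\mu^1,\dots,\mu^j\}$. Let the finite family increase to $\mathcal W_0$. Monotone convergence gives $\delta\le\rho$.

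*Step 4: the outcome.* For fixed $q$, put

$$
R_i^q=\sum_{j=1}^J\frac{\alpha_{ij}}q\sum_{t=1}^qf_i(\xi_{T_j+t},z_{T_j+t-1},x_{T_j+t}).
$$

Given the path of the plan, this is a sum of $J$ independent terms, each bounded by $M/J$. Its conditional standard deviation is at most $M/\sqrt J$. By (6), its conditional mean is within $\kappa/J+o(1)$ of $G_i$. Thus

$$
E\Phi(R^q)\le c+\kappa/\sqrt J+o(1),
$$

with $\kappa$ independent of $q$.

Since $\Phi$ is continuous and nondecreasing, $\Phi(R^q)$ is a bounded lsc function of the sampled sequences. The bound therefore holds, without the $o(1)$, for the limit sequences. For those, $R^q\to\Gamma$ a.s. as $q\to\infty$. Bounded convergence completes the proof. □

## 7 Proof of the Ergodic Theorem

It remains to show that every schedule can be carried out over all long horizons, with a displacement governed by its defect. Put

$$
\phi^\nu(\xi,x,L):=\inf\{E\Phi(G)+L\Delta\mid\text{plans of horizon }\nu\text{ from }(\xi,x)\}.
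$$

**Theorem 7.1.** *For almost every $\xi$, every $x$, every criterion $\Phi$, every rational $L>0$ and every schedule,*

$$
\limsup_\nu\phi^\nu(\xi,x,L)\le E\Phi(\Gamma)+L\delta .
$$

**Proof.** We may assume that a regime exists, since otherwise there is no schedule. Both sides are 1-Lipschitz in $\Phi$ for the uniform norm on $B$, so countably many criteria suffice. Fix $\Phi$, $L$ and a length $J$. The null sets below depend only on these choices.

For $s^1,\dots,s^J\in B$, let

$$
\Psi(s^1,\dots,s^J)=\Phi\Big(\big(\textstyle\sum_j\alpha_{ij}s^j_i\big)_{i=0}^m\Big).
$$

For $0\le j<J$ and $s\in B^j$, define

$$
U^n_j(s;\xi,x)=\inf\big\{E\Psi(s,\bar f^1,\dots,\bar f^{J-j})+L\Delta\big\}.
$$

The infimum is over plans of horizon $(J-j)n$ from $(\xi,x)$, and the $\bar f^l$ are the averages over successive blocks of $n$ stages. Put $U_J^n=\Psi$.

By Lemma 5.1, these functions are Borel and have Borel optimal plans wherever they are finite. From almost every $\xi$, one displacement suffices to join a fixed regime, which can then be followed forever. Hence there is a Borel set $\Xi_1$ of full measure on which

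$$
|U^n_j|\le\max|\Psi|+L\operatorname{diam}X .
$$

On $\Xi_1$, the $U^n_j$ are $L$-Lipschitz in $x$ and uniformly Lipschitz in $s$. Let $u_j=\limsup_nU_j^n$ on $\Xi_1$, and $u_j=0$ elsewhere.

We will use one observation twice. If the start of a plan is delayed by $h$ stages while the blocks stay in place, each block average changes by at most $2M\min(1,h/n)$. Cutting off the stages beyond the horizon does not increase the displacement.

*Step 1: $u_j(s;\cdot)/L$ is a potential.* For $j=J$ it is a.e. constant, so let $j<J$. Take $\xi\in\Xi_1$ with $K(\xi,\Xi_1)=1$, and take $x$ for which the right side of (3) is finite. Choose a Borel minimizer $y(\xi')$ of $u_j(s;\xi',\cdot)$ on $S(\xi',x)$. Move to $y(\xi')$ without displacement, and then follow an optimal plan. The observation gives

$$
U_j^n(s;\xi,x)\le\int K(\xi,d\xi')\,U^n_j(s;\xi',y(\xi'))+O(1/n).
$$

The integrands are uniformly bounded, so Fatou's lemma for upper limits gives (3).

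*Step 2: a block can be spent in any regime.* We show that, for every regime $\mu$, every $1\le j\le J$ and every $s\in B^{j-1}$,

$$
\text{(8)}\qquad \mu\big(u_{j-1}(s;\cdot)\big)\le\mu\big(u_j(s,\mu(f);\cdot)\big).
$$

Call the right side $b$, and fix $\varepsilon>0$. For $n_0$ large enough, the set

$$
A=\{\zeta\mid U^n_j(s,\mu(f);\zeta)\le b+\varepsilon\ \text{ for all }n\ge n_0\}
$$

has positive measure under the marginal $\lambda$ of $\mu$.

Start the Markov chain of $\mu$ at $\zeta$. For $\lambda$-almost every $\zeta$, this is an exact plan. By ergodicity, its average cost $\bar f_n$ over the first $n$ stages tends a.s. to $\mu(f)$, and it visits $A$ with limiting frequency $\lambda(A)>0$. The first visit $\sigma_n$ to $A$ at or after stage $n$ therefore satisfies $\sigma_n/n\to1$ a.s.

Follow this chain up to stage $\sigma_n$, and then switch to an optimal plan for $U^n_j(s,\mu(f);\zeta_{\sigma_n})$. For $n\ge n_0$, the observation gives

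$$
U^n_{j-1}(s;\zeta)\le b+\varepsilon+\kappa\,E\big\{|\bar f_n-\mu(f)|+\min(1,\sigma_n/n-1)\big\}.
$$

The expectation tends to zero. Thus $u_{j-1}(s;\cdot)\le b+\varepsilon$ holds $\lambda$-a.e., and (8) follows.

*Step 3: passing through the schedule.* Take $\xi\in\Xi_1$ outside the null set that Lemma 6.2 assigns to $u_0/L$. Given a schedule of length $J$, let $s_j=(\mu^1(f),\dots,\mu^j(f))$.

Lemma 6.2 applies to $u_j(s;\cdot)/L$ for each fixed $s$. By Lipschitz continuity in $s$, it also applies with $s=s_j$, which is a function of $\mu^1,\dots,\mu^j$. Together with (8), this gives

$$
\begin{aligned}
E\,\mu^j\big(u_j(s_j;\cdot)\big)&\le E\,\mu^{j+1}\big(u_j(s_j;\cdot)\big)+L\,E\delta_j\\
&\le E\,\mu^{j+1}\big(u_{j+1}(s_{j+1};\cdot)\big)+L\,E\delta_j .
\end{aligned}
$$

Summing over $0\le j<J$ yields $u_0(\xi,x)\le E\Phi(\Gamma)+L\delta$.

For a general horizon $\nu$, take $n=\lceil\nu/J\rceil$ and cut an optimal plan for $U_0^n$ at stage $\nu$. By (6),

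$$
\limsup_\nu\phi^\nu(\xi,x,L)\le E\Phi(\Gamma)+L\delta+\kappa/J .
$$

Repeating the regimes replaces $J$ by any of its multiples, without changing $\Gamma$ or $\delta$. This removes the last term. □

**Proof of Theorem 2.5.** Take $\xi$ outside the null sets above. Fix $x$ and $\Phi$, and omit $(\xi,x)$ from the notation.

Suppose the lower epi-limit in (4) is finite. A diagonal choice gives plans with horizons tending to infinity and $\limsup\Delta\le\rho$, whose values converge to a number no larger than that epi-limit. Proposition 6.3, with $J\to\infty$, shows that the lower epi-limit is at least $v(\rho)$.

For the upper epi-limit, take a schedule with $\delta\le\rho$, and put $c=E\Phi(\Gamma)$. Fix $\rho'>\rho$, $\varepsilon>0$ and $L_0>0$. The function $\phi^\nu$ is nondecreasing in $L$. Applying Theorem 7.1 on arbitrarily fine finite grids therefore gives

$$
\limsup_\nu\ \max_{0\le L\le L_0}\big(\phi^\nu(L)-L\rho\big)\le c .
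$$

For each $\nu$, the pairs $(E\Phi(G),\Delta)$ form a bounded convex set. By the minimax theorem, the maximum above equals

$$
\inf\big\{E\Phi(G)+L_0(\Delta-\rho)^+\big\}.
$$

So for all large $\nu$, some plan satisfies

$$
E\Phi(G)\le c+\varepsilon,\qquad \Delta\le\rho+\big(2\max_B|\Phi|+\varepsilon\big)/L_0 .
$$

If $L_0$ is large, then $\Delta\le\rho'$. Hence $\limsup_\nu v^\nu(\rho')\le c$. Taking the infimum over schedules proves (a) for bounded costs. The reduction in Sect. 5 proves it in general.

By (a) and (4), $v$ is convex in $\rho$. It is infinite for $\rho<\rho_0$, and there (a) gives $v^\nu(\rho)\to\infty$. It is finite, and hence continuous, for $\rho>\rho_0$. If $\rho_0<\rho''<\rho$, then

$$
v(\rho)\le\liminf_\nu v^\nu(\rho)\le\limsup_\nu v^\nu(\rho)\le v(\rho'').
$$

Letting $\rho''\uparrow\rho$ gives the convergence in (b). If exact plans exist for all horizons, then $v^\nu(0)$ is bounded by (5). Thus $v(0)<\infty$ and $\rho_0=0$.

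Finally, suppose the $f_i$ are continuous and $\Phi$ is any $\ell$-Lipschitz function. Adjoin the costs $-f_i$, with the same weights. The function $\Phi(s)+\ell\sum_i(s_i+s_i')$ is a criterion, and it equals $\Phi(s)$ at $(s,-s)$. Applying (a) and (b) to it proves the last assertion. □

## References

1. Korf L.A. & Wets R. J-B (2000) "An ergodic theorem for stochastic programming problems," In: *Optimization*, Lecture Notes in Economics and Mathematical Systems 481, Springer
2. Korf L.A. & Wets R. J-B (2001) "Random lsc functions: an ergodic theorem," *Mathematics of Operations Research* 26:421–445
3. Choirat C., Hess C. & Seri R. (2003) "A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach," *Annals of Probability* 31:63–92
4. Arkin V.I. & Evstigneev I.V. (1987) *Stochastic Models of Control and Economic Dynamics*, Academic Press
5. Renault J. (2011) "Uniform value in dynamic programming," *J. European Mathematical Society* 13:309–330
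6. Renault J. & Venel X. (2012) "A distance for probability spaces, and long-term values in Markov decision processes and repeated games," arXiv:1202.6259
7. Venel X. & Ziliotto B. (2015) "Pathwise uniform value in gambling houses and partially observable Markov decision processes," arXiv:1505.07495
8. Borkar V.S., Gaitsgory V. & Shvartsman I. (2018) "LP formulations of discrete time long-run average optimal control problems: the non-ergodic case," arXiv:1812.04790
9. Avrachenkov K., Gaitsgory V. & Gamertsfelder L. (2020) "LP based upper and lower bounds for Cesàro and Abel limits of the optimal values in problems of control of stochastic discrete time systems," arXiv:2010.15375
10. Bousch T. & Mairesse J. (2006) "Finite-range topical functions and uniformly topical functions," *Dynamical Systems* 21:73–114
11. Merlet G. (2008) "Cycle time of stochastic max-plus linear systems," *Electronic J. of Probability* 13:322–340
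12. Gaitsgory V. (2004) "On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems," *SIAM J. on Control and Optimization* 43:325–340
13. Easton R. (1978) "Chain transitivity and the domain of influence of an invariant set," In: Lecture Notes in Mathematics 668, Springer, 95–102
14. Fathi A. & Pageault P. (2015) "Aubry–Mather theory for homeomorphisms," *Ergodic Theory and Dynamical Systems* 35:1187–1207
15. Attouch H. (1984) *Variational Convergence for Functions and Operators*, Pitman
16. Brown L.D. & Purves R. (1973) "Measurable selections of extrema," *Annals of Statistics* 1:902–912
17. Krengel U. (1985) *Ergodic Theorems*, de Gruyter
18. Kallenberg O. (2002) *Foundations of Modern Probability*, 2nd ed., Springer
19. Kechris A.S. (1995) *Classical Descriptive Set Theory*, Springer
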